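# When Safety Warnings Keep Coming: A Learning Trap in Repeated Hazard Disclosure

Claude

*Autonomous unpublished manuscript*

**Abstract.** An advanced artificial intelligence (AI) laboratory finds dangerous capabilities more often than a lagging one, so a long record of safety warnings might be expected to reveal its progress. We study this question in a repeated version of the disclosure game of Ding (2026). Progress is binary and persistent, and reporting costs are uniform on a sufficiently wide interval. Short-lived rivals, who would not pursue at the prior, can chase a capability only after it is announced. When the return to reporting is below an explicit threshold, the rivals' belief never exceeds their indifference point, in any equilibrium. In every equilibrium where warnings always have positive probability, an advanced laboratory reaches that point in finite time and stays there. It then warns less often than an unpursued laggard, and the more hazards it finds, the fewer it reports. Above the threshold, every equilibrium reveals progress. If the laggard's loss from pursuit is small enough, long-run safety in equilibria with continuing warnings jumps upward at the threshold, and subsidies that raise accident risk in the one-shot game can lower it in the long run. The trap can disappear when rivals are able to accelerate cheaply without a warning.

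## 1. Introduction

In April 2026, Anthropic announced that a model it had not released could find serious software vulnerabilities. Ding (2026) uses this episode to motivate a theory in which a warning helps defenders but also suggests to a competitor that the sender is ahead. That theory concerns one evaluation. A laboratory that runs one evaluation will run others, and its competitors will remember how often it has spoken.

What do they eventually learn? An advanced laboratory has more findings to report, and a small difference in frequency is enough to identify it over time. It also has more to lose from being identified, and it can plan its disclosures accordingly.

We repeat Ding's game with a forward-looking laboratory whose progress is fixed. Each finding concerns a new capability, which that period's rival can chase only if it is announced. Reporting costs are uniform on a sufficiently wide interval, and the prior is too low to justify pursuit. We obtain three results.

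First, if the return to reporting is below a threshold, the rivals' belief never rises above the point where they are indifferent about pursuit. This holds in every Bayes–Nash equilibrium, with no Markov restriction or refinement. Rivals earn nothing from observing the record, however long it grows.

Second, the belief does not stop short of that point for an advanced laboratory. Call an equilibrium active if a warning always has positive probability. In every active equilibrium below the threshold, the advanced laboratory reaches the indifference point in finite time, even when the one-shot game predicts no pursuit. A lagging laboratory sometimes reaches it too, and can then never be told apart from an advanced one. Subsequent warning and pursuit rates have closed forms that depend on neither patience nor the prior.

Third, a return above the threshold restores complete learning. Lagging laboratories are then eventually left alone. Under a further bound on their stakes, long-run safety jumps upward at the threshold. In Ding's numerical example the one-shot game calls for a moderate subsidy, whereas long-run accident risk falls throughout the admissible range.

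We also examine the assumption that pursuit needs a warning. The first two results survive if chasing an unannounced capability is possible but sufficiently costly. If it is cheap and warnings remain frequent, progress is revealed.

## 2. Related literature

The stage game, the accident technology and the numerical parameters come from Ding (2026), who shows that a subsidy can raise pursuit while leaving the posterior after a warning at the rival's indifference point. We show that repeated play drives beliefs to this point and holds them there. In dynamic disclosure, Einhorn and Ziv (2008) and Grubb (2011) identify a motive to withhold so as not to seem well informed later. Our laboratory has a related motive, and our concern is the limit of its audience's learning.

The closest idea comes from learning about demand. In McLennan (1984) and Harrison, Keskin, and Zeevi (2012), two demand curves cross at an uninformative price, and a seller's belief can be trapped at the point where that price is chosen. Smith and Sørensen (2000) find confounded learning among observers of others' actions. For a myopic laboratory, our barrier would be an instance of the pricing mechanism, with pursuit in the role of price. The new difficulty is that each type's response depends on all future play. The crossing point of the two response curves is therefore endogenous and could vary with history. We show that the barrier nevertheless holds in every equilibrium.

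In the reputation literature, Cripps, Mailath, and Samuelson (2004) show that imperfect monitoring eventually separates a strategic player from a commitment type whose behavior is not credible. We borrow their method of studying continuation play as beliefs converge. Ekmekci et al. (2022) characterize the unique Markov equilibrium of a stopping game with a manipulable signal, where learning continues at every interior belief and useful information vanishes only in a limit. With strategic types only, Pei (2021) constructs equilibria in which learning stops, and Starkov (2022) shows that, under a belief restriction and with short periods, signaling must proceed by attrition. Here learning stops at a fixed discount factor, at a known belief, in every active equilibrium.

## 3. Environment

Periods are $n=0,1,2,\dots$. Laboratory $A$ privately knows its permanent progress $t\in\{L,H\}$, which is *lagging* or *advanced*. The prior on $H$ is $\mu_0\in(0,1)$. In each period, $A$ finds a verifiable hazard ($r_n=1$) with probability $p_t$, where $0<p_L<p_H<1$, and draws a reporting cost $k_n\sim U[0,C]$. These draws are private and independent given $t$. With a finding, $A$ may warn ($W$) or stay silent ($S$). Without one it must stay silent. Findings cannot be stored.

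**The competitors.** A new rival arrives each period. It observes the current message and the *record* of earlier messages and pursuit decisions. Payoffs and accidents are realized too late to enter the record. After a warning, the rival may pursue ($a_n=1$), gaining $v_t-c-h$. Here $v_H>v_L$ are commercial gains, $c$ is a cost of acceleration, and $h>0$ is the extra cost due to the hazard. Pursuit is optimal when the posterior on $H$ is at least
$$u=\frac{c+h-v_L}{v_H-v_L}\in(0,1).$$
After silence the rival has no target, and $a_n=0$. This is an equilibrium property in Ding's game and an assumption here. Section 4.1 relaxes it.

**The reporting laboratory.** Laboratory $A$ maximizes the expectation of
$$\sum_{n\ge0}\delta^n\big[(b-k_n)\mathbf 1_{\{W\}}-K_ta_n\big],\qquad 0<\delta<1,\quad b>0,\quad 0<K_L<K_H .$$
The return to reporting is $b$, and $K_t$ is the loss from pursuit. Let
$$N=\frac{\delta}{1-\delta}\,\frac{p_Lb}{C}$$
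be the discounted number of future warnings from a laggard that is never pursued. Throughout, we assume
$$\mu_0<u,\qquad C\ge b+NK_L. \tag{1}$$
The first inequality follows from Ding's assumption that a rival does not accelerate without news. The second says that no reputational benefit could justify a laggard's paying more than $C$ for a report. It bounds $\delta$ for given $C$, but permits any $N$ when $C$ is large.

A single period has Ding's parameters $p=\mu_0p_H+(1-\mu_0)p_L$, the probability of a finding, and $q=\mu_0p_H/p$, the probability of $H$ given a finding.

*Equilibrium* means Bayes–Nash equilibrium, so our characterizations cover every perfect Bayesian equilibrium. An equilibrium is *active* if a warning has positive probability after every record on the equilibrium path. We write $\mu_n$ for the public belief on $H$ at the start of period $n$.

## 4. Equilibrium

Suppose every warning were pursued with a fixed probability $x$. Type $t$ would warn with probability $p_t(b-K_tx)/C$ per period, whenever this is positive. The two rates are equal at $x=x^*$, where their common value is $\rho^*$:
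$$x^*=\frac b{b^\ddagger},\qquad b^\ddagger=\frac{p_HK_H-p_LK_L}{p_H-p_L}>K_H,\qquad \rho^*=\frac bC\cdot\frac{K_H-K_L}{K_H/p_L-K_L/p_H}. \tag{2}$$
This pursuit rate is feasible when $b\le b^\ddagger$.

**Theorem 1 (The barrier).** *Assume (1) and $b<b^\ddagger$. In every equilibrium, $\mu_n\le u$ for all $n$ with probability one. Every rival's expected payoff is zero.*

Let $T$ be the first period at whose end the belief equals $u$, with $T=\infty$ if there is none.

**Theorem 2 (The trap).** *Assume (1) and $b<b^\ddagger$. An active equilibrium exists, and the following hold.*

*(i) In every equilibrium there is no pursuit before $T$. If $T<\infty$, the message in period $T$ is a warning, pursued with probability below $x^*$. Afterward the belief stays at $u$, and every warning is pursued with probability exactly $x^*$.*

*(ii) If the equilibrium is active, or if $b>K_L$, then*
$$\Pr(T<\infty\mid H)=1,\qquad \Pr(T<\infty\mid L)=\frac{\mu_0(1-u)}{u(1-\mu_0)},$$
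*and $\mu_n\to0$ almost surely on $\{T=\infty\}$.*

*(iii) If the equilibrium is active, both types warn with probability $\rho^*$ in every period after $T$.*

Appendix A contains the proofs. The argument for the barrier starts by rescaling payoffs so that both types face the same cost of raising their warning probability. In these units, a warning is worth more to the advanced type when pursuit is below $x^*$, and less when pursuit is above it.

At every record, some message weakly lowers the belief. Following such messages indefinitely shows that the advanced type has the weakly higher rescaled value whenever the belief is below $u$. The ranking is reversed above $u$. A warning that carried the belief across $u$ would therefore attract the advanced type less than the lagging type. Such a warning could not raise the belief.

Theorem 2 has three consequences.

- *Pursuit grows with repetition.* When $q>u$, Ding's one-shot pursuit rate is $\min\{1,b/b^\dagger\}$, with $b^\dagger=K_H+(1-q)u(K_H-K_L)/(q-u)$. This expression decreases in $\mu_0$ and equals $b^\ddagger$ at $\mu_0=u$, so $x^*$ exceeds the one-shot rate. When $q\le u$, the one-shot active equilibrium has no pursuit at all.
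- *More findings produce fewer warnings.* By (2), $\rho^*$ strictly decreases in $p_H$ while $b<b^\ddagger$. It is below $p_Lb/C$, the rate of an unpursued laggard, and tends to zero as $K_H\downarrow K_L$. A higher $p_H$ requires more pursuit to equalize the two types' rates, and that pursuit also discourages the laggard.
- *Suspicion is as likely as Bayes' rule permits.* No information process reaches the belief $u$ with probability above $\mu_0/u$. Equilibrium attains this bound. Although the laboratory dislikes pursuit, its record generates the posteriors $0$ and $u$ that the prosecutor in Kamenica and Gentzkow (2011) would choose to maximize pursuit.

### 4.1 Large rewards and what each prediction requires

The trap needs enough pursuit to equalize warning rates. Above $b^\ddagger$, even certain pursuit is insufficient.

**Proposition 1 (Revelation).** *Assume (1) and $b>b^\ddagger$. An equilibrium exists, and in every equilibrium $\mu_n\to\mathbf 1_{\{t=H\}}$ almost surely. From some date on, all of an advanced laboratory's warnings are pursued, and none of a laggard's are.*

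The trap also needs pursuit to be tied to warnings. Suppose a rival may accelerate after silence, gaining $v_t-c-hr_n-g$ and imposing the loss $K_t$. The parameter $g\ge0$ is the cost of working without an announced target. Ding's stage payoffs correspond to $g=0$.

**Proposition 2 (Pursuit without a warning).** *Assume (1).*

*(i) Let $g>h$, $b<b^\ddagger$ and $C\ge b+K_L/(1-\delta)$. Then Theorem 1 holds, silence is never pursued on the equilibrium path, and parts (i)–(iii) of Theorem 2 hold for active equilibria.*

*(ii) Let $g<(1-p_H)h$. In every equilibrium where the laggard's warning probability is bounded away from zero on the path, $\mu_n\to\mathbf 1_{\{t=H\}}$ almost surely. An advanced laboratory is then pursued in every period from some date on. All equilibria satisfy this hypothesis if $b>K_L/(1-\delta)$.*

In case (ii), a warning deters at a given belief, because it certifies the hazard. Pursuit can then no longer offset the advanced type's greater supply of findings.

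Two other features of the baseline matter less. Appendix B shows that the barrier survives heterogeneous rivals, so it does not depend on mixed strategies. It also survives all power-law cost distributions and small continuous perturbations of the uniform distribution.

## 5. Accident risk and subsidies

Return to the baseline and adopt Ding's accident technology. A warning lowers the period's accident probability by $\sigma>0$, and pursuit of a hazard raises it by $d_1>0$. With accident loss $L_A>0$, subsidy $s\ge0$ and competitive losses $J_H>J_L\ge0$,
$$b=L_A\sigma+s,\qquad K_t=J_t+L_Ad_1 .$$
Relative to a world without warnings, expected accident risk in period $n$ is lower by $G_n=\mathbb E[\mathbf 1_{\{W\}}(\sigma-d_1a_n)]$.

To compute the limit of $G_n$, we assume that the laggard's stakes satisfy
$$(1+N)K_L<\max\{b,b^\ddagger\}. \tag{3}$$
In an active equilibrium, this keeps its warning probability away from zero.

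**Proposition 3 (Long-run safety).** *Assume (1).*

*(i) If $s=0$, then $G_n\ge0$ in every period of every equilibrium.*

*(ii) If (3) holds and $b\ne b^\ddagger$, then in every active equilibrium $G_n\to G(b)$, where*
$$G(b)=\begin{cases}\dfrac{\mu_0}{u}\,\rho^*(\sigma-d_1x^*)+\Big(1-\dfrac{\mu_0}{u}\Big)\sigma\dfrac{p_Lb}{C}, & b<b^\ddagger,\\[10pt] \dfrac pC\big[b(\sigma-qd_1)+qK_H(d_1-\sigma)\big], & b>b^\ddagger.\end{cases} \tag{4}$$

*Proof.* Every warning on the path is pursued with probability $x\le x^*$. This follows from Theorem 2(i) if $b<b^\ddagger$, and from $x^*\ge1$ otherwise. When $s=0$, we have $x^*<b/K_H<\sigma/d_1$, which proves (i). Part (ii) is proved in Appendix A. ∎

Ding obtains the one-shot version of (i) from the sender's willingness to report. That argument does not extend directly, since a report might now be sent to influence later rivals. The bound $x\le x^*$ takes its place.

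**Corollary 1 (Large subsidies).** *On a range of $b$ around $b^\ddagger$ where (1) and (3) hold, $G$ jumps upward at $b^\ddagger$. If $qd_1<\sigma<d_1$, then $G$ is positive and strictly increasing above $b^\ddagger$.*

*Proof.* At $b^\ddagger$ we have $x^*=1$ and $\rho^*=p_H(b^\ddagger-K_H)/C$. Subtracting the two branches of (4) gives the jump
$$\Big(\frac{\mu_0}u-\mu_0\Big)\Big[\sigma\Big(\frac{p_Lb^\ddagger}{C}-\rho^*\Big)+d_1\rho^*\Big]>0 .$$
The second claim is read from (4). ∎

The jump comes from the mass $\mu_0/u-\mu_0$ of laggards who would otherwise be trapped. Once identified, they report more and provoke no pursuit. By contrast, when $q>u$ and $\sigma<d_1$, Ding's Proposition 2 says that every $b>b^\dagger\sigma/d_1$ makes one-shot disclosure more dangerous than no disclosure. For $qd_1<\sigma<d_1$, large subsidies thus have opposite effects at the two horizons.

Even the unsubsidized guarantee can fail in the setting of Proposition 2(ii). Take $g=s=0$ and $b>K_L/(1-\delta)$. Pursuit of the advanced type eventually adds at least $\mu_0p_Hd_1$ to risk per period. The warning probability is at most $p_H[b+K_H/(1-\delta)]/C$. For large $C$, long-run risk therefore exceeds its level without warnings, where under Ding's assumptions nobody pursues.

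### 5.1 A numerical illustration

Ding's example has $u=.6$, $K_H=3$, $K_L=1$, $C=12$, $d_1=.04$, $\sigma=.03$ and $L_A\sigma=.75$. Its distribution of progress and hazards corresponds to $\mu_0=.22$, $p_H=7/11$ and $p_L=1/13$, so $q=.7$ and $b^\ddagger=3.275$. For $\delta\le.98$, conditions (1) and (3) hold over Ding's whole admissible range $b<9$.

**Table 1.** One-shot and long-run outcomes in active equilibria

| | $b=.75$ | $b=2.475$ | $b=7$ |
|---|---:|---:|---:|
| Advanced laboratory's warnings pursued, one shot | 11.4% | 37.5% | 100% |
| Advanced laboratory's warnings pursued, long run | 22.9% | 75.6% | 100% |
| Advanced laboratory's findings reported, one shot | 3.41% | 11.25% | 33.33% |
| Advanced laboratory's findings reported, long run | 0.52% | 1.73% | 33.33% |
| Probability that a laggard is trapped | 18.8% | 18.8% | 0% |
| Change in accident risk, one shot | −.0202 | −.0394 | +.0767 |
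| Change in accident risk, long run | −.0117 | −.0301 | −.0583 |

*Notes.* Risk changes are in percentage points per period. The columns correspond to no subsidy, the one-shot optimal subsidy and a large subsidy.

At the one-shot optimum, repetition doubles pursuit and cuts the advanced laboratory's reporting by about 85 percent. Below $b^\ddagger$, formula (4) is a concave quadratic whose vertex lies near $b=4.28$. Since also $qd_1=.028<\sigma$, long-run risk falls with the subsidy over the entire range.

## 6. Implications for evidence and interpretation

Counting warnings can rank laboratories in the wrong order. In an active equilibrium with $b<b^\ddagger$ and (3), the laboratories that eventually warn most often are laggards whose progress has been recognized. Those with the most hazards settle at the lowest rate.

A longer sample does not repair the problem. Every record ending at $T$ has the same likelihood ratio, and later messages are uninformative. Under Theorem 2(ii), a trapped laggard's whole record therefore has the same distribution as an advanced laboratory's. Separating them requires other evidence, such as the number of findings withheld.

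Finally, the horizon matters when evaluating a subsidy. The risk caused by pursuing misidentified laggards is permanent below $b^\ddagger$ and temporary above it.

## 7. Conclusion

When rivals can chase only announced capabilities and the return to reporting is moderate, repeated warnings never make pursuit strictly profitable. In active equilibria, they nevertheless lead every advanced laboratory, and some lagging ones, into permanent pursuit and reduced reporting. A sufficiently large return removes this trap.

These are long-run statements at a fixed discount factor. We have not determined the speed of convergence, so Corollary 1 does not identify a discounted welfare optimum. Arbitrary cost distributions, changing progress and more than two types remain open.

## Appendix A. Equilibrium proofs

**Preliminaries.** Let $x(\omega)$ be the probability that a warning at record $\omega$ is pursued. Let $\mu(\omega)$, $\mu(\omega W)$ and $\mu(\omega S)$ be the beliefs before and after the message. Define $V_t(\omega)$ as $p_t/C$ times type $t$'s best continuation payoff against $x(\cdot)$.

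Write $V_t(\omega W)$ for the next period's value after a warning, averaged over the rival's response. That response is uninformative about $t$. For a warning on the path, the average is thus over on-path records with belief $\mu(\omega W)$. Silence at an on-path record is always on the path, since $p_t<1$.

Put $\alpha_t=p_tK_t/C$, $\beta=\alpha_H-\alpha_L>0$ and $w_t(x)=p_t(b-K_tx)/C$. Then $w_H(x)-w_L(x)=\beta(x^*-x)$ and $w_t(x^*)=\rho^*>0$. In these units, reporting the cheapest findings with total probability $\rho\le p_t$ costs $\rho^2/2$. The Bellman equation is
$$V_t(\omega)=\delta V_t(\omega S)+\Gamma_t(y_t),\qquad y_t=w_t(x(\omega))+\delta[V_t(\omega W)-V_t(\omega S)], \tag{5}$$
where $\Gamma_t(y)=\max_{0\le\rho\le p_t}(\rho y-\rho^2/2)$. At any record that type $t$ reaches, a best response warns exactly when $k<Cy_t/p_t$, up to a null set. Its warning probability is $\rho_t=\min\{p_t,y_t^+\}$. We define $\rho_t$ by this formula at all records.

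Suppose $x\le\bar x$ at all records that the laboratory can reach from $\omega$. There $(1-\delta)V_L$ lies between $\Gamma_L(w_L(\bar x))$ and $\Gamma_L(w_L(0))$. By convexity these differ by at most $w_L(0)\alpha_L\bar x$. Hence
$$\frac{p_L}C\big[b-(1+N)K_L\bar x\big]\le y_L\le\frac{p_L}C\big[b+NK_L\bar x\big]. \tag{6}$$
With $\bar x=1$, assumption (1) gives $y_L\le p_L$. We may therefore use $\Gamma=\Gamma_H$ for both types, with $\rho_t=\Gamma'(y_t)$. The functions $\Gamma$ and $\Gamma'$ are nondecreasing, and $\Gamma(y)-y$ is decreasing. Also, $\rho_H=\rho_L$ if and only if $y_H^+=y_L^+$.

For the bounded function $\Delta=V_H-V_L$, equation (5) gives
$$\Delta(\omega)=\delta\Delta(\omega S)+\Gamma(y_H)-\Gamma(y_L), \tag{7}$$
$$\Delta(\omega)=\delta\Delta(\omega W)+\beta(x^*-x)+[\Gamma(y_H)-y_H]-[\Gamma(y_L)-y_L], \tag{8}$$
$$y_H-y_L=\beta(x^*-x)+\delta[\Delta(\omega W)-\Delta(\omega S)]. \tag{9}$$

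**Lemma 1.** *Fix $x(\cdot)$ and $\hat u\in(0,1)$, and derive beliefs from the laboratory's best response. Suppose each warning on the path has $x\le x^*$ if $\mu(\omega W)<\hat u$, and $x\ge x^*$ if $\mu(\omega W)>\hat u$. Then:*

*(a) On the path, $\Delta\ge0$ where $\mu<\hat u$, and $\Delta\le0$ where $\mu>\hat u$.*

*(b) If $\mu_0\le\hat u$, the belief never exceeds $\hat u$.*

*Proof.* (a) Let $I$ be the infimum of $\Delta$ over on-path records with $\mu<\hat u$, and take one such record $\omega$.

- If $y_H\ge y_L$ or $y_L\le0$, then $\rho_H\ge\rho_L$ and $\Gamma(y_H)\ge\Gamma(y_L)$. Silence weakly lowers the belief, so (7) gives $\Delta(\omega)\ge\delta I$.
- Otherwise $y_L>\max\{0,y_H\}$. A warning is on the path and weakly lowers the belief. Thus $x\le x^*$, and (8) gives $\Delta(\omega)\ge\delta I$.

Hence $I\ge\delta I$, so $I\ge0$.

Now let $M$ be the supremum of $\Delta$ over on-path records with $\mu>\hat u$, if there are any. At such a record, if $y_H\le y_L$ or $y_H\le0$, silence weakly raises the belief and (7) gives $\Delta\le\delta M$. Otherwise a warning is on the path and weakly raises the belief, so $x\ge x^*$ and (8) gives $\Delta\le\delta M$. Hence $M\le0$.

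(b) Beliefs are a martingale. If one message takes a belief at most $\hat u$ above $\hat u$, the other message is on the path and takes it below $\hat u$.

If $\mu(\omega W)>\hat u>\mu(\omega S)$, Bayes' rule requires $\rho_H>\rho_L$. But (a) and (9) give $y_H\le y_L$. If $\mu(\omega W)<\hat u<\mu(\omega S)$, Bayes' rule requires $\rho_H<\rho_L$. But (a) and (9) give $y_H\ge y_L$. Both cases are impossible. ∎

**Proof of Theorem 1.** Rivals choose $x=0$ below $u$ and $x=1>x^*$ above it. Apply Lemma 1 with $\hat u=u$. Since no posterior exceeds $u$, no rival gains from pursuit. ∎

A *profile* is a triple $(x,V_H,V_L)$ of functions on records, consisting of a rival strategy and its value functions. Profiles form a compact set under pointwise convergence. Type $t$'s *path* in a profile consists of the records it reaches with positive probability. A profile is *pooling* if $\rho_H=\rho_L$ along these paths, which then coincide.

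**Lemma 2.** *On the path of a pooling profile, $\Delta=0$ and every warning is pursued with probability $x^*$. If $V_L>0$ at the initial record, some warning is on the path.*

*Proof.* On the path, $y_H^+=y_L^+$, so (7) reads $\Delta(\omega)=\delta\Delta(\omega S)$. Iteration gives $\Delta=0$. If a warning has positive probability, then $y_H=y_L$, and (9) gives $x=x^*$. If no warning is on the path, iterating (5) gives $V_L=0$. ∎

Fix an equilibrium, and let $\mu_\infty$ be the almost sure limit of the martingale $\mu_n$. A *limit profile* of a realized play is a limit point of the continuation profiles at its records $\omega_n$.

**Lemma 3.** *For almost every play:*

*(a) If $0<\mu_\infty<1$, every limit profile is pooling.*

*(b) If only finitely many warnings are pursued, no limit profile has a pursued warning on the true type's path. The same holds with "unpursued" in place of "pursued."*

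*Proof.* (a) For every $j$,
$$\mathbb E[(\mu_{n+j}-\mu_n)^2\mid\omega_n]\le\mathbb E[\mu_\infty^2\mid\omega_n]-\mu_n^2 .$$
The right side tends to zero almost surely by martingale convergence. The left side is a continuous function of $\mu_n$ and the continuation profile. A limit profile started from $\mu_\infty$ therefore leaves the belief constant, which requires pooling.

(b) Let $E_m$ be the event that some warning in a period at least $m$ is pursued. For $n\ge m$, Lévy's zero–one law gives
$$\Pr(E_n\mid\omega_n,t)\le\Pr(E_m\mid\omega_n,t)\to\mathbf 1_{E_m}.$$
On the plays in question, the limit is zero for some $m$. The probability of pursuit within $j$ periods is continuous in the profile, so it is zero in every limit profile. The argument for unpursued warnings is identical. ∎

**Proof of Theorem 2.**

*Step 1. Play at and after $T$.* A martingale bounded above by $u$ stays at $u$ once it arrives. Continuation play after $T$ is therefore pooling, and Lemma 2 gives $\Delta=0$ and $x=x^*$ for every warning on the path. Before $T$, posteriors are below $u$ and nobody pursues.

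Suppose one message at $\omega$ raises the belief to $u$. The other message then lowers it. If the first message were silence, we would have $\rho_H<\rho_L$. Yet (9) and Lemma 1(a) would give $y_H-y_L=\beta x^*+\delta\Delta(\omega W)>0$. So the message is a warning, and
$$0<y_H-y_L=\beta(x^*-x)-\delta\Delta(\omega S)\le\beta(x^*-x).$$
This proves (i).

In an active equilibrium, no choice of message takes the laboratory off the path. After $T$ it thus faces the constant pursuit rate $x^*$. Its value is constant and $y_t=\rho^*$, which proves (iii).

*Step 2. Reaching the trap.* We first bound $V_L$ away from zero on the path. If $b>K_L$, then $(1-\delta)V_L\ge\Gamma(w_L(1))>0$. If the equilibrium is active, Step 1 gives $x\le x^*$ wherever the laboratory can go, so $(1-\delta)V_L\ge\Gamma(\rho^*)>0$.

Consider a play with $T=\infty$ and $\mu_\infty>0$, outside the null set of Lemma 3. Its limit profiles are pooling, have no pursuit on the path, and have $V_L>0$ at the initial record. This contradicts Lemma 2.

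So $\mu_\infty=0$ on $\{T=\infty\}$ and $\mu_\infty=u$ elsewhere. The martingale property gives $\Pr(T<\infty)=\mu_0/u$. A fraction $u$ of this mass is advanced, which yields (ii).

*Step 3. Existence.* This step applies to every $b$. Consider strategies $x(\cdot)$ that depend only on past messages and take values in $[0,\hat x]$, where $\hat x=\min\{1,x^*\}$. Let $R=u(1-\mu_0)/[(1-u)\mu_0]$, and minimize
$$\Phi(x)=\frac{V_H(\varnothing)}{\alpha_H}-R\,\frac{V_L(\varnothing)}{\alpha_L}.$$
Discounting makes $\Phi$ continuous on a compact product space, so a minimizer exists.

Let $P_t(\omega)$ be the probability that type $t$ produces the message sequence $\omega$, of length $|\omega|$. Differentiating (5) along the finitely many predecessors of $\omega$ gives
$$\frac{\partial\Phi}{\partial x(\omega)}=-\delta^{|\omega|}\big[P_H(\omega W)-RP_L(\omega W)\big].$$
For a warning on the path, the bracket has the sign of $\mu(\omega W)-u$. A minimizer thus has $x=0$ below $u$ and $x=\hat x$ above $u$.

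If $\hat x=1$, this is an equilibrium. If $\hat x=x^*<1$, Lemma 1 shows that no posterior exceeds $u$, so it is again an equilibrium.

*Step 4. The minimizer is active when $b<b^\ddagger$.* Suppose $P_L(\omega)>0$ and $y_L(\omega)\le0$. Put $\xi(\omega')=x^*-x(\omega S\omega')\ge0$. For $\lambda\in[0,1]$, modify the strategy by setting
$$x(\omega)=x^*,\qquad x(\omega W\omega')=x^*-\lambda\xi(\omega')\quad\text{for all }\omega'.$$
Let $f(z)$ be the value of choosing warning probabilities in $[0,p_H]$, at cost $\rho^2/2$, when a warning after $\omega'$ pays $\rho^*+z\xi(\omega')$. The function $f$ is continuous, convex and nondecreasing. After the modification, $V_t(\omega S)=f(\alpha_t)$ and $V_t(\omega W)=f(\lambda\alpha_t)$. The modified value of $y_t(\omega)$ is therefore
$$y_t^\lambda=\rho^*-\delta[f(\alpha_t)-f(\lambda\alpha_t)].$$
The original strategy satisfied $x\le x^*$, so $y_H^0\le y_L^0\le y_L(\omega)\le0$. Since $y_H^1=\rho^*>0$, some $\lambda$ has $y_H^\lambda=0$. Convexity gives
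$$f(\alpha_L)-f(\lambda\alpha_L)\le\frac{\alpha_L}{\alpha_H}\big[f(\alpha_H)-f(\lambda\alpha_H)\big],$$
so $y_L^\lambda\ge(1-\alpha_L/\alpha_H)\rho^*>0$.

By (5), the modification weakly lowers $V_H(\omega)$ and strictly raises $V_L(\omega)$. The initial value $V_t(\varnothing)$ is convex and nondecreasing in $V_t(\omega)$, with slope $\delta^{|\omega|}P_t(\omega)$ at the original strategy. Hence $\Phi$ strictly falls, a contradiction.

Thus $\rho_L>0$ wherever $P_L>0$. Every on-path record has $P_L>0$ because $\mu\le u<1$. The equilibrium is active. ∎

**Proof of Proposition 1.** Step 3 gives existence. Since $b>K_L$, the value $V_L$ is bounded away from zero. If $0<\mu_\infty<1$ with positive probability, Lemmas 2 and 3(a) produce a warning pursued with probability $x^*>1$, which is impossible. So $\mu_\infty\in\{0,1\}$. As $\mu_\infty$ is the conditional probability of $H$ given the whole play, it equals $\mathbf 1_{\{t=H\}}$ almost surely. The claims about pursuit follow from $0<u<1$. ∎

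**Proof of Proposition 2.** Let $x_S(\omega)$ be the probability of pursuit after silence, and include it in the definition of a profile. The value $V_t(\omega S)$ now averages over the rival's response. In (5), the value gains the term $-\alpha_tx_S$ and $y_t$ gains $+\alpha_tx_S$. Pursuit costs type $t$ at most $K_t$ per period, so its cost cutoff is within $K_t/(1-\delta)$ of $b$. Lemma 3 is unaffected. After silence, the rival's expected gain from pursuit is
$$(v_H-v_L)[\mu(\omega S)-u]+h[1-\Pr(r=1\mid\omega S)]-g. \tag{10}$$

(i) The bound on $C$ gives $y_L\le p_L$. Equation (7) gains the term $-\beta x_S$, equation (9) gains $+\beta x_S$, and (8) is unchanged. By (10), $x_S=0$ whenever $\mu(\omega S)\le u$. In the proof of Lemma 1, the new terms therefore vanish when $\mu(\omega S)<u$ and reinforce the inequalities when $\mu(\omega S)>u$.

The barrier follows, and silence is never pursued on the path. In an active equilibrium the laboratory cannot leave the path, so the outcome is that of an active baseline equilibrium.

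(ii) The cutoff bound proves the last sentence of the statement. Suppose $0<\mu_\infty<1$ with positive probability, and take a pooling limit profile. On its path, the common warning probability satisfies $0<\rho\le p_L$. Hence $y_H=\rho\le y_L$ and $\Gamma_t(y_t)=\rho y_t-\rho^2/2$. The Bellman equations give
$$\beta(x^*-x)+\delta\Delta(\omega W)\le\Delta(\omega)\le-\beta x_S+\delta\Delta(\omega S).$$
Iterating each inequality, with extrema taken over the path,
$$\beta(x^*-\sup x)\le(1-\delta)\Delta\le-\beta\inf x_S .$$

At each fixed record on this path, the beliefs in the approximating continuation games tend to $\mu_\infty$. If $\mu_\infty<u$, then $x=0$ throughout. If $\mu_\infty\ge u$, then $x_S=1$ throughout, by (10) and $\Pr(r=1\mid\omega S)\le p_H$. Either way $\sup x\le\inf x_S$, contradicting $x^*>0$.

Thus $\mu_\infty=\mathbf 1_{\{t=H\}}$. At beliefs near one, pursuit is strictly optimal after both messages. ∎

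**Proof of Proposition 3(ii).** In an active equilibrium, (6) applies on the path with $\bar x=\min\{1,x^*\}$. By (3), $\rho_L$ is then bounded away from zero.

Take a laggard's play with $\mu_n\to0$. Only finitely many warnings are pursued. By Lemma 3(b), each limit profile has no pursuit on the laggard's path. Both messages have positive probability throughout that path, so the laggard faces no pursuit whatever it does. Hence $\rho_L(\omega_n)\to p_Lb/C$ and $x(\omega_n)\to0$.

If $b>b^\ddagger$, take an advanced laboratory's play. By Proposition 1 and Lemma 3(b), all warnings on its path in a limit profile are pursued. Its value is then the expected discounted sum of $\rho_Hw_H(1)-\rho_H^2/2$. It can guarantee $\Gamma(w_H(1))/(1-\delta)$, so $\rho_H=w_H(1)$ on that path. Hence $\rho_H(\omega_n)\to p_H(b-K_H)/C$ and $x(\omega_n)\to1$.

If $b<b^\ddagger$, Theorem 2 gives the rates $(\rho^*,x^*)$ on an event of probability $\mu_0/u$. On its complement, the laboratory is a laggard and $\mu_n\to0$.

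Apply bounded convergence to $G_n=\mathbb E[\rho_t(\omega_n)(\sigma-d_1x(\omega_n))]$. Using $\mu_0p_H=pq$ and $(1-\mu_0)p_L=p(1-q)$ gives (4). ∎

## Appendix B. Robustness: reporting costs and rival heterogeneity

### B.1 Non-uniform reporting costs

Let costs have distribution $F(k)=(k/C)^\gamma$ on $[0,C]$, with $\gamma>0$. Assume (1) with $N=\delta p_L(b/C)^\gamma/(1-\delta)$, and rescale type $t$'s payoff by $p_t^{1/\gamma}/C$. Both types then face the same cost $\frac{\gamma}{1+\gamma}\rho^{1+1/\gamma}$, and $\rho_t=\min\{p_t,(y_t^+)^\gamma\}$.

The proofs of Theorems 1 and 2 and Proposition 1 go through with $p_t^{1/\gamma}$ in place of $p_t$ in $w_t$, $\alpha_t$ and $b^\ddagger$. The reward $w_t(x^*)$ replaces $\rho^*$ in the value calculations. The common warning rate after $T$ becomes $p_L[(b-K_Lx^*)/C]^\gamma$.

Exact rescaling is not necessary either.

**Proposition 4.** *Fix parameters satisfying (1) and $K_L<b<b^\ddagger$. There is an $\varepsilon>0$ such that Theorem 1 and Theorem 2(ii) hold for every continuous distribution $F$ of nonnegative costs with $\sup_{k\ge0}|F(k)-\min\{k/C,1\}|\le\varepsilon$.*

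*Proof.* Retain the baseline scaling. Values and cutoffs are bounded uniformly in $F$, so all errors below are uniform over records and equilibria. We have $y_L\le p_L+O(\varepsilon)$ and $\rho_t=\Gamma'(y_t)+O(\varepsilon)$. Equations (7) and (8) hold up to $O(\varepsilon)$, and (9) is exact. For small $\varepsilon$, since $p_L<p_H$,
$$\rho_H\ge\rho_L\Rightarrow y_H^+\ge y_L^+-O(\varepsilon),\qquad \rho_H\le\rho_L\Rightarrow y_H^+\le y_L^++O(\varepsilon).$$
Also, $\rho_t>0$ implies $y_t>0$.

Repeat the proof of Lemma 1(a), choosing the message by comparing $\rho_H$ with $\rho_L$ and choosing silence in a tie. This gives $\Delta\ge-O(\varepsilon)$ below $u$ and $\Delta\le O(\varepsilon)$ above $u$.

A crossing by a warning requires $y_H-y_L\ge-O(\varepsilon)$, but (9) gives $y_H-y_L\le-\beta(1-x^*)+O(\varepsilon)$. A crossing by silence requires $y_H-y_L\le O(\varepsilon)$, but (9) gives $y_H-y_L\ge\beta x^*-O(\varepsilon)$. Both are impossible for small $\varepsilon$. The barrier therefore holds exactly, and $u$ is absorbing.

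The proof of Lemma 2 now gives $|\Delta|=O(\varepsilon)$ and $x=x^*+O(\varepsilon)>0$ for each warning on a pooling path. Since $F(b-K_L)>0$, the value $V_L$ is bounded away from zero. Step 2 of the proof of Theorem 2 then applies. ∎

### B.2 Heterogeneous rivals

Return to uniform costs and assume (1). Suppose rivals draw independent private acceleration costs, so that a warning with posterior $\mu$ is pursued with probability $\psi(\mu)$. Let $\psi$ be continuous and nondecreasing, and suppose $\psi(\hat u)=x^*$ has a unique solution $\hat u$, lying in $(\mu_0,1)$.

Lemma 1 gives $\mu_n\le\hat u$ in every equilibrium. If also $b>K_L$, Lemmas 2 and 3(a) show that any interior limit belief satisfies $\psi(\mu_\infty)=x^*$. Hence $\mu_\infty\in\{0,\hat u\}$. An advanced laboratory's belief converges to $\hat u$ almost surely, and a laggard's does so with probability $\mu_0(1-\hat u)/[\hat u(1-\mu_0)]$. Rival heterogeneity moves the barrier and leaves the limiting pursuit rate in the trap at $x^*$.
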